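\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Real}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\st}{\mathsf s}
\newcommand{\gs}{\mathsf g}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\range}[2]{\llbracket#1,#2\rrbracket}

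\begin{document}
\title{On dimension-free rates of subgradient descent\\ on piecewise smooth functions with well-conditioned kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the constant step size subgradient method on nonconvex, piecewise smooth functions whose kinks satisfy a linear error bound. The constant $\kappa$ of this bound measures the inverse of the angle at which the kinks meet. We prove that $K$ iterations that remain in the region where the assumptions hold reach near-stationarity at the rate $K^{-c/\kappa}$, where $c$ is an absolute constant. The bound involves neither the dimension, nor the number of kinks, nor the rank of a stratification. It allows bounded unbiased noise and uses no Goldstein convexification. The order $1/\kappa$ of the exponent is optimal among dimension-free bounds: for large $\kappa$ and every step size $\gamma\le1$, we construct a piecewise linear function on which gradient descent cycles without reaching Goldstein accuracy of order $\kappa^{-3/2}\gamma^{C/\kappa}$. For ReLU networks with weights bounded in operator norm, we obtain rates independent of the width in two cases: one hidden layer with arbitrary data, and any fixed depth with feature matrices that stay well conditioned. Finally, for a difference of two Lipschitz convex functions whose subgradients lie in subspaces at angle $\theta<\pi/2$, we show that the critical decay exponent of the squared time-averaged subgradients is exactly $2\theta/\pi$.
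\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how many iterations the subgradient method
\begin{equation}\label{eq:method}
x_{k+1}=x_k-\gamma v_k,\qquad v_k\in\partial f(x_k),
\end{equation}
needs on a nonsmooth, nonconvex function $f$ of very many variables. Here $\gamma>0$ is a constant step size and $\partial f$ is the Clarke subdifferential. The motivating example is the training loss of a ReLU network.

When $f$ is smooth or weakly convex, the known rates do not depend on the dimension \cite{DD19}. A network loss usually has concave kinks as well as convex ones, so it is not weakly convex. For such functions the classical guarantees are asymptotic \cite{DDKL20,BP21}.

Chzhen and Schechtman \cite{CS26} recently proved a finite-time bound for every locally Lipschitz semialgebraic function. They stratify the domain and show that squared Riemannian gradients on nearby strata decay on average like $K^{-2/(3R+8)}$. The \emph{rank} $R$ is the number of different dimensions among the strata, minus one, and the constant grows with the number of strata. Both quantities are large in high dimension. The kinks of $\sum_{i\le d}\pm|x_i|$ already cut $\R^d$ into $3^d$ strata, with $R=d$. In \cite[Section~2.3]{CS26} they ask whether the dependence on the dimension belongs to the method itself, or whether it can be removed, perhaps by passing to the weaker Goldstein notion of stationarity.

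We answer this question for piecewise smooth functions whose kinks do not meet tangentially. The relevant quantity turns out to be the \emph{angle} between the kinks. We measure it by a condition number $\kappa\ge1$, which equals $1$ for coordinate hyperplanes and does not grow under products. Our contributions are as follows.

\begin{itemize}
\item We prove the rate $K^{-c/\kappa}$ for the method and for its stochastic version with bounded noise, as long as the iterates stay where the assumptions hold (Theorem~\ref{thm:upper}). The bound depends on the function only through $\kappa$, two Lipschitz constants, the radius of validity of the error bound and the decrease of $f$. It produces a small generalized gradient at a single nearby point.

\item We show that for large $\kappa$ no dimension-free rate better than $K^{-C/\kappa}$ holds with a constant step size $\gamma\le1$ (Theorem~\ref{thm:lower}). This remains true for the Goldstein notion, for piecewise linear functions, and for orbits that never touch a kink. The worst-case exponent is therefore of order exactly $1/\kappa$.

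\item We bound $\kappa$ independently of the width for ReLU networks with bounded weights, either with one hidden layer or with well-conditioned features (Theorem~\ref{thm:nets}). For the square loss, this gives linear convergence with a width-independent step size for as long as all feature matrices stay well conditioned (Corollary~\ref{cor:linear}). There is no restriction on how many activations change at each step.

\item For $f=g-h$, with $g$ and $h$ convex, Lipschitz and having subgradients in two subspaces at angle $\theta<\pi/2$, we find the exact critical exponent $2\theta/\pi$ for time averages of the subgradients (Theorem~\ref{thm:dc}).
\end{itemize}

Our class of functions neither contains nor is contained in that of \cite{CS26}. We need no definability, but we exclude cusps and require the pieces to have Lipschitz gradients.

Section~\ref{sec:results} states the assumptions and the main results. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:ext} contains two extensions, and Section~\ref{sec:remaining} verifies the assumptions for networks.

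\subsection{Notation}

We write $\range{k}{l}$ for the set of integers from $k$ to $l$. The norm $\norm{\cdot}$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $\norm{\cdot}_{\rm op}$ is the operator norm. For a matrix $H$, $\sigma_{\min}(H)$ is the least value of $\norm{Hu}$ over unit vectors $u$. For $z\in\R^N$ and $I\subset\range1N$, we put $z_I=(z_n)_{n\in I}$. The Goldstein measure of stationarity is
\[
\gs_\delta(x)=\dist\Big(0,\ \conv\bigcup_{\norm{y-x}\le\delta}\partial f(y)\Big).
\]
The letters $c$ and $C$ denote positive absolute constants. No numerical constant has been optimized.

\section{Assumptions and summary of main results}\label{sec:results}

Let $\Omega\subset\R^d$ be open and convex, let $f:\Omega\to\R$, and let $\cK\subset\Omega$ be the set that will contain the iterates. The kinks are the zero sets of the coordinates of a $1$-Lipschitz map $z:\Omega\to\R^N$. Each sign pattern $s\in\{-1,1\}^N$ defines a cell
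\[
\cP_s=\{x\in\Omega:\ s_nz_n(x)\ge0\text{ for all }n\}.
\]

\begin{assumption}\label{ass:main}
There are $L\ge0$, $\kappa\ge1$ and $r\in(0,\infty]$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{ass:pieces} There is a set $\mathcal S$ of sign patterns whose cells cover $\Omega$. For each $s\in\mathcal S$, $f$ agrees on $\cP_s$ with a function $f_s:\Omega\to\R$ that has an $L$-Lipschitz gradient.
\item\label{ass:angle} For every $x\in\cK$ and $I\subset\range1N$ with $\norm{z_I(x)}\le r$, there is $y\in\Omega$ such that
\[
\norm{y-x}\le\kappa\norm{z_I(x)},\qquad z_I(y)=0,\qquad z_n(y)z_n(x)\ge0\quad\text{for }n\notin I.
\]
\end{enumerate}
\end{assumption}

Item~\ref{ass:angle} says that a point close to several kinks is proportionally close to their intersection. It is a form of linear regularity \cite{Hof52,BB96}. For two hyperplanes at a small angle $\theta$, with normals of equal length, $\kappa$ is of order $1/\theta$.

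We work with the convex hull of the gradients of the active pieces, and with the associated measure of near-stationarity:
\[
D(x)=\conv\{\nabla f_s(x):s\in\mathcal S,\ x\in\cP_s\},\qquad
\st_\delta(x)=\inf\{\norm v: v\in D(y),\ y\in\Omega,\ \norm{y-x}\le\delta\}.
\]
The function $f$ is a continuous selection of smooth functions, so it is locally Lipschitz \cite{Sch12}. The cells are closed in $\Omega$ and $\nabla f=\nabla f_s$ almost everywhere on $\cP_s$, so $\partial f(x)\subset D(x)$. Equality holds if $x$ lies in the closure of the interior of each cell $\cP_s$, $s\in\mathcal S$, that contains it. When this is so at every point, $\st_\delta$ is the usual measure of Clarke near-stationarity.

\begin{assumption}\label{ass:run}
The function $f$ is $G$-Lipschitz on $\cK$. The iterates $x_0,\dots,x_K$ are adapted to a filtration $(\mathcal F_k)$. Almost surely they lie in $\cK$ and satisfy, for $k<K$,
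\[
x_{k+1}=x_k-\gamma w_k,\qquad\norm{w_k}\le G,\qquad v_k:=\E[w_k\mid\mathcal F_k]\in D(x_k).
\]
\end{assumption}

The deterministic method \eqref{eq:method} is the case $w_k=v_k$.

\subsection{Examples}

\begin{example}[Affine kinks]\label{ex:affine}
Let $z(x)=Ax+b$ with $\norm A_{\rm op}\le1$, and let $\cK=\Omega=\R^d$. If $A$ is surjective, then item~\ref{ass:angle} holds with $r=\infty$ and $\kappa=1/\sigma_{\min}(A^\top)$. For arbitrary $A$ it holds with some finite $\kappa$ and some $r>0$, by Hoffman's error bound \cite{Hof52} applied to finitely many linear systems.
\end{example}

\begin{example}[Transversal kinks]
Let $z$ be $C^1$ and $\cK$ compact. Suppose that at each point of $\cK$ the gradients of the vanishing coordinates of $z$ form a matrix with $\sigma_{\min}\ge\sigma>0$. By compactness and the Lyusternik--Graves theorem, item~\ref{ass:angle} holds for every $\kappa>1/\sigma$ and some $r>0$. This is the kink qualification of Griewank and Walther \cite{GW16}, in the case without nesting.
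\end{example}

\begin{example}[Products]
Suppose that the variables are split into blocks, each with its own domain and its own kinks. Then item~\ref{ass:angle} holds on the product with the largest $\kappa$ and the smallest $r$ among the blocks, however many blocks there are. The pieces $f_s$ may couple the blocks.
\end{example}

Our main example is a ReLU network with $p$ hidden layers. Let the columns of $H_0$ be the data points. For weights $x=(W_1,\dots,W_{p+1})$, put
\begin{equation}\label{eq:net}
Z_l=W_lH_{l-1},\qquad H_l=\max(Z_l,0),\qquad f(x)=\mathcal L(Z_{p+1}).
\end{equation}
We assume that $\nabla\mathcal L$ is $1$-Lipschitz, and we fix $B\ge1$ with $\norm{H_0}\le B$ and $\norm{\nabla\mathcal L(0)}\le B$. Let
\[
\cK_B=\{x:\max_l\norm{W_l}_{\rm op}\le B\},\qquad
\cK_{B,\lambda}=\{x\in\cK_B:\ \sigma_{\min}(H_l)\ge\lambda\text{ for }0\le l<p\}.
\]

\begin{theorem}\label{thm:nets}
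In each of the following cases, the loss \eqref{eq:net} is Lipschitz on $\cK$ and satisfies Assumption~\ref{ass:main}, with constants that do not depend on the widths.
\begin{enumerate}[label=(\alph*)]
\item $p=1$ and $\cK=\cK_B$. The constants depend only on $B$ and $H_0$.
\item $p\ge1$ and $\cK=\cK_{B,\lambda}$ with $\lambda>0$. The constants depend only on $p$, $B$ and $\lambda$.
\end{enumerate}
The output of backpropagation belongs to $D(x)$, for any value in $[0,1]$ assigned to the derivative of the ReLU at $0$.
\end{theorem}

In case (b) the input dimension and the first $p-1$ hidden widths must be at least the number of data points. That number also enters the constants through $B$ and $\lambda$.

\subsection{Main results}

The parameter $\tau$ below is used only in the analysis. The method does not need to know it.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:main} and~\ref{ass:run} hold, and put $\alpha=1/(1000\kappa)$. Let $\tau\in\range2K$ be a power of two with $G\gamma\tau\le r$ and $L\gamma\tau\le1$, and let $\delta=\kappa G\gamma\tau$. Then
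\[
\frac1K\sum_{k=0}^{K-1}\E\,\st_\delta(x_k)^2\le
\frac{8\,\E[f(x_0)-f(x_K)]}{\gamma K}
+CG^2\Big(\kappa\,\tau^{-\alpha}+\kappa^2L\gamma\tau+\frac\tau K\Big).
\]
\end{theorem}

The three terms in parentheses come from the kinks, from the curvature of the pieces and from the two ends of the run. The next result shows that the exponent in the first one has the right order.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge7000$ and $\gamma\in(0,1]$. There are a dimension $d$ and a $1$-Lipschitz function
\begin{equation}\label{eq:hard}
f(x)=\sum_{n=1}^dc_n|(Ax)_n|+\ip bx,\qquad c_n\in\R,\quad\norm A_{\rm op}\le1,\quad\norm{A^{-1}}_{\rm op}\le\kappa,
\end{equation}
for which \eqref{eq:method} has a periodic orbit in the closed unit ball with the following properties. The function $f$ is differentiable at every $x_k$, and
\[
\st_\varepsilon(x_k)\ge\gs_\varepsilon(x_k)\ge\varepsilon\quad\text{for all }k,\qquad\text{where }\varepsilon=10^{-2}\kappa^{-3/2}\gamma^{3000/\kappa}.
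\]
\end{theorem}

By Example~\ref{ex:affine}, the function \eqref{eq:hard} satisfies Assumption~\ref{ass:main} with $L=0$ and $r=\infty$, and $D=\partial f$. The two theorems together determine the worst-case exponent up to an absolute factor.

\begin{corollary}\label{cor:rate}
Consider the functions and runs that satisfy Assumptions~\ref{ass:main} and~\ref{ass:run} with a given $\kappa$, with $G=L=r=1$, and with $\cK$ the closed unit ball of any dimension.
\begin{enumerate}[label=(\roman*)]
\item If $K\ge16$ and $\gamma=K^{-1/2}$, then every run satisfies
\[
\frac1K\sum_{k<K}\E\,\st_\delta(x_k)^2\le C\kappa^2K^{-1/(4000\kappa)},\qquad\delta=\kappa K^{-1/4}.
\]
\item If $\kappa\ge7000$, then for every $K$ and every $\gamma\le1$ some deterministic run satisfies
\[
\min_{k\le K}\st_\varepsilon(x_k)\ge\varepsilon,\qquad\varepsilon=10^{-2}\kappa^{-3/2}K^{-3000/\kappa}.
\]
\end{enumerate}
\end{corollary}

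\begin{proof}
For (i), take $\tau\in(K^{1/4}/2,K^{1/4}]$ in Theorem~\ref{thm:upper}. For (ii), use Theorem~\ref{thm:lower} if $\gamma>1/K$. If $\gamma\le1/K$, use $f(x)=x$ on $\R$ with $x_0=0$.
\end{proof}

\paragraph{Further developments.} Section~\ref{sec:linear} derives linear convergence for deep networks from Theorem~\ref{thm:upper}. Section~\ref{sec:dc} computes the exponent exactly when the convex and concave parts of $f$ are separated by an angle.

\subsection{Further discussion and related works}

\paragraph{Stratified analyses.}
The closest work is \cite{CS26}, which builds in part on the study of sequential convergence by Lai and Song \cite{LS25}. Both papers attach a stratum to each iterate and pay for every change of stratum. The neighborhoods used in \cite{CS26} need a separate length scale for each dimension, which is how the rank enters the exponent. We select no strata. Instead we compare the trajectory with its own averages on all dyadic time scales.

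For a stratification along which $D$ satisfies the projection formula, the Riemannian gradient at $y$ is a projection of every element of $D(y)$. A bound on $\st_\delta$ therefore also gives a small Riemannian gradient within distance $\delta$, which is the type of certificate used in \cite{CS26}. Letting $\kappa$ grow in Theorem~\ref{thm:lower} shows that some geometric condition is needed. Without one, no polynomial rate has both its exponent and its constant independent of the dimension, even in the Goldstein sense. The dimension in Theorem~\ref{thm:lower} grows as $\gamma\to0$, so that theorem does not concern the asymptotic rate on one fixed function.

\paragraph{Other algorithms.}
Randomized methods reach Goldstein stationarity on all Lipschitz functions at a dimension-free rate \cite{ZLJSJ20,DDLPY22,TZS22}. Deterministic methods cannot do so \cite{JKLSZ23,DY26} without further structure, such as a difference-of-convex representation \cite{KL24}. Theorem~\ref{thm:lower} is thus a limitation of the iteration \eqref{eq:method} and not an oracle lower bound.

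For general Lipschitz functions, near-stationarity cannot be reached at a dimension-free rate \cite{KS22}. Tian, Zhou and So \cite{TZS22} deduce it from Goldstein stationarity when every point has a nearby ``pivot'' whose subdifferential almost contains the neighboring ones. They apply this, with a specially designed algorithm, to shallow ReLU networks with linearly independent data. The point $y$ in Lemma~\ref{lem:common} is a pivot of this kind. Our main use of it is to prove descent for the unmodified method.

\paragraph{Training of ReLU networks.}
Classical convergence proofs show that few activations change during training \cite{DZPS19,ALS19}. Nguyen \cite{Ngu21} avoids this count through conditions on the initialization under which the last layer drives the descent. Corollary~\ref{cor:linear} needs neither, and it allows weights to move by amounts of order one in operator norm, as they do in feature learning \cite{YSB23}. In exchange, it assumes that the features stay well conditioned, whereas those papers prove the conditioning they need.

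\paragraph{Origin of the tools.}
Lemma~\ref{lem:turn} uses the classical principle that deviations from affine functions are square summable over scales \cite{Dor85}. The absorption argument in Section~\ref{sec:absorb} is modeled on self-improving estimates in elliptic regularity \cite{Mey63,Wid71}. The upper bound in Section~\ref{sec:dc} uses Zames--Falb multipliers \cite{ZF68}, which were brought to optimization in \cite{LRP16}. Building worst cases from time shifts is in the spirit of \cite{MT93}, and cycles on roots of unity were used for the heavy-ball method in \cite{GTD23}.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The argument has three steps.
\begin{enumerate}
\item All linearizations of $f$ collected during a time window nearly agree at one point. This gives a descent inequality for the averaged subgradient. Its error is a product of two factors: the change of the averaged subgradient from one scale to the next, and the distance to the kinks crossed.
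\item When the trajectory crosses the kink $z_n=0$, the sequence $|z_n(x_k)|$ has to turn around. So the second factor is also controlled by changes from one scale to the next.
\item The squares of these changes telescope. If scale $j$ is given the weight $q^j$, the total error is at most of order $\kappa(q-1)$ times the total descent, plus a term from the finest scale. It can be absorbed when $q-1$ is a small multiple of $1/\kappa$.
\end{enumerate}

Write $\tau=2^J$ and $\Delta=f(x_0)-f(x_K)$. We argue on a fixed realization and take expectations at the end. Put $x_k=x_0$ for $k<0$ and $x_k=x_K$ for $k>K$. Put $v_k=w_k=0$ for $k\notin\range0{K-1}$. The recursion $x_{k+1}=x_k-\gamma w_k$ then holds on all of $\Z$.

For finitely supported sequences of vectors, let $\ip u{u'}_2=\sum_k\ip{u_k}{u'_k}$, with norm $\norm{\cdot}_2$. Define
\[
(\sA_ju)_k=2^{-j}\sum_{l=k}^{k+2^j-1}u_l,\qquad
(\sB_ju)_k=(\sA_ju-\sA_{j-1}u)_k=\tfrac12\big((\sA_{j-1}u)_{k+2^{j-1}}-(\sA_{j-1}u)_k\big).
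\]
The parallelogram law gives
\begin{equation}\label{eq:para}
\norm{\sB_ju}_2^2=\norm{\sA_{j-1}u}_2^2-\norm{\sA_ju}_2^2 .
\end{equation}
In particular, $\norm{\sA_ju}_2$ is nonincreasing in $j$.

\subsection{Consequences of the assumptions}

Let $1\le j\le J$ and $0\le k\le K-2^j$. The kinks crossed in the window $\range k{k+2^j}$ are
\[
I_{j,k}=\{n:\ z_n(x_m)z_n(x_{m+1})\le0\text{ for some }m\in\range k{k+2^j-1}\}.
\]
We measure how far the window strays from them by
\[
R_j(k)=\Big(\sum_{n\in I_{j,k}}\ \max_{l\in\range k{k+2^j}}z_n(x_l)^2\Big)^{1/2},
\]
and we set $R_j(k)=0$ for all other $k\in\Z$. For $0\le l<K$, let $\ell_l(x)=f(x_l)+\ip{v_l}{x-x_l}$.

\begin{lemma}[A common point]\label{lem:common}
For every $m\in\range k{k+2^j}$ there is $y\in\Omega$ with $\norm{y-x_m}\le\kappa R_j(k)\le\kappa G\gamma2^j$ such that, for all $l\in\range k{k+2^j-1}$,
\[
|\ell_l(y)-f(y)|\le2\kappa^2LG^2\gamma^24^j,\qquad\dist(v_l,D(y))\le2\kappa LG\gamma2^j .
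\]
\end{lemma}

\begin{proof}
Let $I=I_{j,k}$. For $n\in I$, the maximum of $|z_n(x_l)|$ over the window is at most the total variation of $z_n(x_l)$ over the window. By Minkowski's inequality,
\[
\norm{z_I(x_m)}\le R_j(k)\le\sum_{l=k}^{k+2^j-1}\norm{z(x_{l+1})-z(x_l)}\le G\gamma2^j\le r .
\]
Let $y$ be given by Assumption~\ref{ass:main}\ref{ass:angle} for $x_m$ and $I$.

We claim that $y$ lies in every cell $\cP_s$ that contains an iterate $x_l$ of the window. If $n\in I$, then $z_n(y)=0$. If $n\notin I$, then $z_n$ has one strict sign on the whole window. That sign is $s_n$, so $s_nz_n(y)\ge0$. This proves the claim.

For such a cell with $s\in\mathcal S$, we have $f(y)=f_s(y)$, $f(x_l)=f_s(x_l)$ and $\nabla f_s(y)\in D(y)$. Hence
\[
|f(x_l)+\ip{\nabla f_s(x_l)}{y-x_l}-f(y)|\le\tfrac L2\norm{y-x_l}^2,\qquad
\dist(\nabla f_s(x_l),D(y))\le L\norm{y-x_l}.
\]
Take convex combinations over $s$ and use $\norm{y-x_l}\le2\kappa G\gamma2^j$.
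\end{proof}

\subsection{Descent at each time scale}

Put
\[
\rho_j=\frac{\norm{R_j}_2}{\gamma2^j},\qquad M=\frac\Delta\gamma+3G^2\tau+11\kappa^2LG^2\gamma\tau K .
\]

\begin{lemma}[Averaged descent lemma]\label{lem:descent}
For $1\le j\le J$,
\[
\ip{\sA_jv}{\sA_jw}_2\le M+2^{1-j}KG^2+2\kappa\sum_{i=1}^j2^{i-j}\rho_i\norm{\sB_iv}_2 .
\]
\end{lemma}

\begin{proof}
Let $\ell_{i,k}$ be the average of the $\ell_l$ over $l\in\range k{k+2^i-1}$. It is affine, with gradient $(\sA_iv)_k$.

\emph{Consecutive scales.} Let $1\le i\le J$ and $0\le k\le K-2^i$. Let $\ell'$ be either $\ell_{i-1,k}$ or $\ell_{i-1,k+2^{i-1}}$. The affine function $\ell_{i,k}-\ell'$ has gradient $\pm(\sB_iv)_k$. At the point $y$ of Lemma~\ref{lem:common}, its absolute value is at most $4\kappa^2LG^2\gamma^24^i$. Therefore, for every $m\in\range k{k+2^i}$,
\begin{equation}\label{eq:onescale}
|\ell_{i,k}(x_m)-\ell'(x_m)|\le E_i(k):=\kappa R_i(k)\norm{(\sB_iv)_k}+4\kappa^2LG^2\gamma^24^i .
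\end{equation}

\emph{One window.} Let $0\le k\le K-2^j$ and $e=k+2^j$. We have $\ell_{0,k}(x_k)=f(x_k)$ and $|\ell_{0,e-1}(x_e)-f(x_e)|\le2G^2\gamma$. Sum \eqref{eq:onescale} over the windows that start at $k$, and then over those that end at $e$. This gives
\[
|\ell_{j,k}(x_k)-f(x_k)|\le\sum_{i=1}^jE_i(k),\qquad
|\ell_{j,k}(x_e)-f(x_e)|\le2G^2\gamma+\sum_{i=1}^jE_i(e-2^i).
\]
Since $x_k-x_e=\gamma2^j(\sA_jw)_k$, it follows that
\begin{equation}\label{eq:window}
\gamma2^j\ip{(\sA_jv)_k}{(\sA_jw)_k}\le f(x_k)-f(x_e)+2G^2\gamma+\sum_{i=1}^j\big(E_i(k)+E_i(e-2^i)\big).
\end{equation}

\emph{All windows.} Sum \eqref{eq:window} over $k\in\range0{K-2^j}$. The function values contribute
\[
\sum_{l=0}^{2^j-1}\big(f(x_l)-f(x_{K-l})\big)\le2^j\Delta+4^jG^2\gamma .
\]
By the Cauchy--Schwarz inequality, the terms $E_i$ contribute at most
\[
2\kappa\sum_{i=1}^j\norm{R_i}_2\norm{\sB_iv}_2+11\kappa^2LG^2\gamma^24^jK .
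\]
Now divide by $\gamma2^j$. Fewer than $2^{j+1}$ other indices $k$ contribute to $\ip{\sA_jv}{\sA_jw}_2$, each by at most $G^2$. The claim follows because $2^j\le\tau$.
\end{proof}

\subsection{Distance to the kinks that are crossed}

Let $a_k=(|z_n(x_k)|)_{n\le N}$ and $b_k=(a_{k+1}-a_k)/\gamma$. The map $x\mapsto(|z_n(x)|)_n$ is $1$-Lipschitz, so
\begin{equation}\label{eq:lift}
\norm{\sA_jb}_2\le\norm{\sA_jw}_2\qquad\text{for all }j\ge0 .
\end{equation}

\begin{lemma}\label{lem:turn}
For $1\le j\le J$,
\[
\rho_j\le2^{1-j/2}\norm w_2+4\sum_{i=1}^{j+2}2^{(i-j)/2}\norm{\sB_ib}_2 .
\]
\end{lemma}

\begin{proof}
Fix $0\le k\le K-2^j$ and $n\in I_{j,k}$. Consider the sequence $l\mapsto a_{l,n}$ on the larger window $\range{k-2^j}{k+3\cdot2^j}$. Let $\beta_n(k)$ be its maximal distance there from the affine function with the same values at the two endpoints.

Choose $m\in\range k{k+2^j-1}$ with $z_n(x_m)z_n(x_{m+1})\le0$. Then
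\[
a_{m,n}\le\eta_n(k):=\Big(\sum_{l=k}^{k+2^j-1}|z_n(x_{l+1})-z_n(x_l)|^2\Big)^{1/2}.
\]
For $l\in\range k{k+2^j}$, the reflected index $2m-l$ lies in the larger window. Since $a\ge0$ and affine functions have zero second differences,
\begin{equation}\label{eq:reflect}
a_{l,n}\le a_{l,n}+a_{2m-l,n}\le2a_{m,n}+4\beta_n(k)\le2\eta_n(k)+4\beta_n(k).
\end{equation}
The $\ell^2$ norm of $\eta$ in the pair $(k,n)$ is at most $2^{j/2}\gamma\norm w_2$.

To bound $\beta$, note that
\[
\tfrac12(a_l+a_{l+2^i})-a_{l+2^{i-1}}=\gamma2^{i-1}(\sB_ib)_l .
\]
Compare the piecewise linear interpolants of meshes $2^{j+2},2^{j+1},\dots,1$ on the larger window. We obtain
\[
\beta_n(k)\le\sum_{i=1}^{j+2}\gamma2^{i-1}\max_{0\le t<2^{j+2-i}}\big|(\sB_ib)_{k-2^j+t2^i,\,n}\big| .
\]
Bound each maximum by the $\ell^2$ norm in $t$. The $\ell^2$ norm of $\beta$ in $(k,n)$ is then at most
\[
\sum_{i=1}^{j+2}\gamma2^{i-1}2^{(j+2-i)/2}\norm{\sB_ib}_2=\gamma\sum_{i=1}^{j+2}2^{(i+j)/2}\norm{\sB_ib}_2 .
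\]
Insert both bounds in \eqref{eq:reflect} and divide by $\gamma2^j$.
\end{proof}

\subsection{Summation over the scales}\label{sec:absorb}

Let $q=1+\alpha$, so that $1<q\le9/8$. Define
\[
Q=\sum_{j=1}^Jq^j,\qquad
S=\sum_{j=1}^Jq^j\big(\norm{\sA_jv}_2^2+\norm{\sA_jw}_2^2\big),\qquad
X=\sum_{j=1}^Jq^j\norm{\sA_j(w-v)}_2^2,
\]
and $Y=KG^2+\alpha S$. By \eqref{eq:para} and summation by parts, every finitely supported $u$ satisfies
\[
\sum_{j=1}^mq^j\norm{\sB_ju}_2^2\le q\norm u_2^2+\alpha\sum_{j=1}^{m-1}q^j\norm{\sA_ju}_2^2 .
\]
Apply this to $v$ and to $b$. Using \eqref{eq:lift} and $\norm{\sA_{J+1}w}_2\le\norm{\sA_Jw}_2$, we get
\begin{equation}\label{eq:squares}
\sum_{j=1}^Jq^j\norm{\sB_jv}_2^2\le qY,\qquad
\sum_{j=1}^{J+2}q^j\norm{\sB_jb}_2^2\le(1+q)Y .
\end{equation}
Lemma~\ref{lem:turn} can be written as
\[
q^{j/2}\rho_j\le2(q/2)^{j/2}\norm w_2+4\sum_{i=1}^{j+2}(q/2)^{(j-i)/2}\,q^{i/2}\norm{\sB_ib}_2 .
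\]
We have $\sum_{j\ge1}(q/2)^j\le9/7$ and $\sum_{m\ge-2}(q/2)^{m/2}\le7.5$. Young's convolution inequality therefore gives
\begin{equation}\label{eq:rho}
\Big(\sum_{j=1}^Jq^j\rho_j^2\Big)^{1/2}\le\Big(2\sqrt{9/7}+30\sqrt{17/8}\Big)\sqrt Y\le47\sqrt Y .
\end{equation}

Multiply the inequality of Lemma~\ref{lem:descent} by $q^j$ and sum over $j$. By polarization, the left side becomes $(S-X)/2$. On the right side use $\sum_{j\ge i}q^j2^{i-j}\le\frac{16}7q^i$, and then the Cauchy--Schwarz inequality with \eqref{eq:squares} and \eqref{eq:rho}. The result is
\[
\frac{S-X}2\le QM+3KG^2+\frac{32\kappa}7\sum_{i=1}^Jq^i\rho_i\norm{\sB_iv}_2\le QM+3KG^2+250\kappa Y .
\]
Since $250\kappa\alpha=1/4$, the multiple of $S$ contained in $Y$ can be moved to the left:
\[
S\le4QM+2X+1012\,\kappa KG^2 .
\]

The vectors $w_k-v_k$ are martingale differences with second moments at most $G^2$. Hence $\E\norm{\sA_j(w-v)}_2^2\le2^{-j}KG^2$ and $\E X\le\frac97KG^2$. Moreover $S\ge Q\norm{\sA_Jv}_2^2$, and $Q\ge(1+\alpha)^J\ge\tau^\alpha$. Therefore
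\begin{equation}\label{eq:avg}
\E\norm{\sA_Jv}_2^2\le4\,\E M+C\kappa KG^2\tau^{-\alpha}.
\end{equation}

It remains to pass from averages to near-stationarity. For $0\le k\le K-\tau$, apply Lemma~\ref{lem:common} with $j=J$ and $m=k$. Since $D(y)$ is convex,
\[
\st_\delta(x_k)\le\norm{(\sA_Jv)_k}+2\kappa LG\gamma\tau .
\]
For the remaining $k<K$ we use $\st_\delta(x_k)\le\norm{v_k}\le G$. As $L\gamma\tau\le1$,
\[
\sum_{k<K}\st_\delta(x_k)^2\le2\norm{\sA_Jv}_2^2+8\kappa^2LG^2\gamma\tau K+G^2\tau .
\]
Together with \eqref{eq:avg} and the definition of $M$, this proves Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We choose the orbit first and the matrix $A$ afterwards. We begin with periodic scalar signals, each compatible with one convex or concave kink. We then mix signals of all dyadic scales so that, at every nonzero frequency, the steps are positively correlated with the slopes. This correlation provides a well-conditioned matrix that maps slopes to steps.

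Let $J\ge0$ be the integer with $1/2<\gamma2^J\le1$, and put
\[
P=2^{J+3},\qquad q=1+3500/\kappa\le3/2 .
\]
Sequences are indexed by $\Z_P=\Z/P\Z$, and $\hat u(\omega)=\sum_ku_ke^{-\ii\omega k}$ for $\omega\in\frac{2\pi}P\range0{P-1}$.

\subsection{Signals at one scale}

Let $\chi_{j,n}$ be the indicator of $\range{n2^j}{(n+1)2^j-1}$ modulo $P$. Put
\[
h_j=\chi_{j,1}-\chi_{j,0},\qquad F_j=2^{-j}|\hat\chi_{j,0}|^2,\qquad H_j=2^{-j-1}|\hat h_j|^2 .
\]
With $\varphi=2^{j-1}\omega$, we have $H_j=2\sin^2(\varphi)F_j$ and $F_{j+1}=2\cos^2(\varphi)F_j$ for $j\le J+2$. Also $F_{J+3}(\omega)=0$ for $\omega\ne0$. Consequently
\begin{equation}\label{eq:haar}
H_{j+1}=8\cos^4(\varphi)H_j\quad(j\le J+1),\qquad
F_j=\sum_{i=j}^{J+2}2^{j-i-1}H_i\quad(\omega\ne0).
\end{equation}
For $j\le J$, let $t_j(k)=\max(2^j-|k-2^j|,0)$ for $0\le k<P$. This tent satisfies $t_j(k)-t_j(k+1)=h_j(k)$.

We define a random triple $(\sigma,\zeta,\mu)$ of \emph{type $j$}, for $j\in\range0J$. Let $\sigma$ be a uniform sign, and let
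\[
m=\sum_{n=-2}^5s_n\chi_{j,n},\qquad s_0=s_1=\sigma,\quad s_{-1}=-1,\quad s_2=1,
\]
where $s_{-2},s_3,s_4,s_5$ are random signs with means $-\frac13,\frac13,0,0$. Let $\epsilon_l$, for $0\le l<2^{J-j}$, be uniform signs. All these random signs are independent. Set
\[
\zeta=\sum_l\epsilon_l\,t_j(\cdot-l2^{j+3}),\qquad\mu=\sum_l\epsilon_l\,m(\cdot-l2^{j+3}).
\]
\emph{Type $*$} is defined like type $0$, except that $\sigma=s_1=1$, $s_0=-1$, and the six other $s_n$ are independent uniform signs.

Write $\bar\mu$ for the mean of $\mu$ over $\Z_P$. In each type the translates of $m$ tile $\Z_P$, and $m$ takes both signs. Hence every outcome satisfies
\begin{equation}\label{eq:signs}
\mu_k\in\{-1,1\},\qquad\sigma\mu_k\zeta_k\ge0,\qquad|\bar\mu|\le\tfrac34 .
\end{equation}

\begin{lemma}\label{lem:spectra}
Let $u_k=\zeta_k-\zeta_{k+1}$. For type $j$,
\[
\tfrac1P\E|\hat u|^2=\tfrac14H_j,\qquad
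\tfrac1P\E|\hat\mu|^2\le8F_j,\qquad
\tfrac1P\E\,\hat u\overline{\hat\mu}=\tfrac16(H_{j+1}-H_j).
\]
For type $*$, the first two relations hold with $j=0$, and $\frac1P\E\,\hat u\overline{\hat\mu}=\frac14H_0$.
\end{lemma}

\begin{proof}
We have $\hat u=\psi\hat h_j$ and $\hat\mu=\psi\hat m$, where $\psi=\sum_l\epsilon_le^{-\ii\omega l2^{j+3}}$. The factor $\psi$ is independent of $m$, and $\E|\psi|^2=P2^{-j-3}$. Together with $|\hat m|\le8|\hat\chi_{j,0}|$, this gives the first two relations.

For type $j$, put $\xi=e^{-2\ii\varphi}$, so that $\hat h_j=(\xi-1)\hat\chi_{j,0}$. Then
\begin{align*}
\E\hat m&=\tfrac13(\xi^3+3\xi^2-3\xi^{-1}-\xi^{-2})\hat\chi_{j,0}\\
&=\tfrac13(\xi^2+4\xi+4+4\xi^{-1}+\xi^{-2})\hat h_j=\tfrac23(8\cos^4\varphi-1)\hat h_j .
\end{align*}
The third relation now follows from \eqref{eq:haar}. For type $*$ we have $\E m=h_0$.
\end{proof}

\subsection{Mixing the scales}

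Give each outcome of type $j$ the weight $q^{-j}$ times its probability. Give each outcome of type $*$ its probability as weight. Let $S_{uu}$, $S_{\mu\mu}$ and $S_{u\mu}$ be the weighted sums of $|\hat u|^2/P$, $|\hat\mu|^2/P$ and $\hat u\overline{\hat\mu}/P$. Fix $\omega\ne0$ and put
\[
\Sigma=\sum_{j=0}^{J+1}q^{-j}H_j\ge H_0>0 .
\]
By Lemma~\ref{lem:spectra}, $S_{uu}\le\Sigma/2$. The sum $S_{u\mu}$ is real, and it nearly telescopes:
\[
S_{u\mu}=\frac{H_0}{12}+\frac{q-1}6\sum_{j=1}^Jq^{-j}H_j+\frac{q^{-J}}6H_{J+1}\ge\frac{q-1}6\,\Sigma .
\]
By \eqref{eq:haar}, the bound $q\le3/2$ and the inequality $H_{J+2}\le8H_{J+1}$,
\[
S_{\mu\mu}\le16\sum_{j=0}^Jq^{-j}F_j\le32\sum_{i=0}^{J+2}q^{-i}H_i\le288\,\Sigma .
\]

Next we move the signals off the kinks. For $\eta\in(0,1)$, replace each outcome $(\sigma,\zeta,\mu)$ by the two triples
\[
(\sigma,\ \zeta+\eta\sigma\mu,\ \mu)\qquad\text{and}\qquad(-\sigma,\ -\eta\sigma\mu,\ \mu),
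\]
each with the original weight. We call the first one \emph{principal}. The second inequality in \eqref{eq:signs} is now strict for every $k$. The two new signals add up to $\zeta$, so $S_{u\mu}$ does not change. The sum $S_{\mu\mu}$ doubles. For small $\eta$ we still have $S_{uu}\le\Sigma$ at each of the finitely many nonzero frequencies. Since $\kappa(q-1)/6\ge577$, we obtain
\begin{equation}\label{eq:coherence}
S_{uu}+S_{\mu\mu}\le\kappa S_{u\mu}\qquad(\omega\ne0).
\end{equation}

Index the new triples $(\sigma_e,\zeta^e,\mu^e)$ by a finite set $\mathcal E$. Their total weight is at most $2(1+q/(q-1))\le\kappa$. Normalize the weights to probabilities $\pi_e$, and put $\lambda_e=\sqrt{\pi_e/P}$. In $\R^d=\R^{\mathcal E\times\Z_P}$, define
\[
Z_k(e,t)=\lambda_e\zeta^e_{k+t},\qquad M_k(e,t)=\lambda_e(\mu^e_{k+t}-\bar\mu^e).
\]

\begin{lemma}\label{lem:matrix}
There is a real symmetric matrix $T$, with spectrum in $[1/\kappa,\kappa]$, such that $TM_k=Z_k-Z_{k+1}$ for all $k$.
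\end{lemma}

\begin{proof}
Take the Fourier transform in $t$. At frequency $\omega$, the vectors $M_k$ and $Z_k-Z_{k+1}$ become $e^{\ii\omega k}\mathsf m$ and $e^{\ii\omega k}\mathsf u$, where $\mathsf m,\mathsf u\in\mathbb C^{\mathcal E}$ do not depend on $k$. Both vanish at $\omega=0$, and we let $T(0)$ be the identity.

Let $\omega\ne0$. The product $\ip{\mathsf u}{\mathsf m}$ is real and positive, and \eqref{eq:coherence} says that $\norm{\mathsf u}^2+\norm{\mathsf m}^2\le\kappa\ip{\mathsf u}{\mathsf m}$. Put $a_\pm=(\kappa\pm\kappa^{-1})/2$. Then
\[
\norm{\mathsf u-a_+\mathsf m}^2-a_-^2\norm{\mathsf m}^2=\norm{\mathsf u}^2+\norm{\mathsf m}^2-2a_+\ip{\mathsf u}{\mathsf m}\le0 .
\]
Two distinct vectors of equal length with a real inner product are exchanged by a Householder reflection. Hence $\mathsf u-a_+\mathsf m=a\mathsf H\mathsf m$ for some $a\in[0,a_-]$ and some Hermitian unitary matrix $\mathsf H$. The matrix $T(\omega)=a_+\mathrm{Id}+a\mathsf H$ is Hermitian, has spectrum in $[1/\kappa,\kappa]$, and maps $\mathsf m$ to $\mathsf u$.

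These blocks define a Hermitian matrix on $\mathbb C^d$ with the required spectrum and action. The vectors $M_k$ and $Z_k$ are real, so the real part of this matrix has the same two properties.
\end{proof}

\subsection{The periodic orbit}

Put $A=(T/\kappa)^{1/2}$, whose spectrum lies in $[1/\kappa,1]$, and
\[
\Phi(Z)=\sum_{e,t}\lambda_e\big(\sigma_e|Z(e,t)|-\bar\mu^eZ(e,t)\big),\qquad
f(x)=\tfrac12\Phi(Ax),\qquad x_k=\frac\gamma{2\kappa}A^{-1}Z_k .
\]
The function $f$ has the form \eqref{eq:hard}. It is $1$-Lipschitz because $\sum_{e,t}\lambda_e^2=1$. No coordinate of $Z_k$ vanishes, and $\sigma_e\sign\zeta^e_k=\mu^e_k$. So $f$ is differentiable at $x_k$, with $\nabla f(x_k)=\frac12AM_k$. By Lemma~\ref{lem:matrix},
\[
x_k-x_{k+1}=\frac\gamma{2\kappa}A^{-1}TM_k=\gamma\nabla f(x_k).
\]
Thus $(x_k)$ is a periodic orbit of \eqref{eq:method}. It satisfies $\norm{x_k}\le\frac\gamma2(2^J+\eta)\le1$.

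It remains to show that the orbit is far from stationary. Fix $k$. Let $\mathcal T$ be the set of pairs $(e,t)$ such that $e$ is principal of type $J$ and $|\zeta^e_{k+t}|\ge2^{J-1}$. For each such $e$ there are at least $P/8$ such values of $t$. Hence
\[
\varrho^2:=\sum_{(e,t)\in\mathcal T}\lambda_e^2\ge\frac{q^{-J}}{8\kappa}.
\]
Let $Y(e,t)=\lambda_e\mu^e_{k+t}$ on $\mathcal T$ and $Y=0$ elsewhere, so that $\norm Y=\varrho$.

Suppose that $\norm{x-x_k}\le\varrho/(32\kappa)$, and put $Z=2\kappa Ax/\gamma$. Then $\norm{Z-Z_k}\le2^J\varrho/8$. Call a coordinate in $\mathcal T$ \emph{bad} if $Z(e,t)Z_k(e,t)\le0$. On a bad coordinate $|Z-Z_k|\ge\lambda_e2^{J-1}$, so the sum of $\lambda_e^2$ over the bad coordinates is at most $\varrho^2/16$.

Let $M\in\partial\Phi(Z)$. By \eqref{eq:signs}, the product $Y(e,t)M(e,t)$ is at least $-\frac74\lambda_e^2$ on the bad coordinates and at least $\frac14\lambda_e^2$ on the rest of $\mathcal T$. Therefore $\ip YM\ge\varrho^2/8$. Every $v\in\partial f(x)$ equals $\frac12AM$ for such an $M$, so
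\[
\ip{A^{-1}Y}v\ge\varrho^2/16 .
\]
This inequality passes to convex combinations, and $\norm{A^{-1}Y}\le\kappa\varrho$. Hence $\gs_{\varrho/(32\kappa)}(x_k)\ge\varrho/(16\kappa)$.

Finally, $2^{-J}\ge\gamma$ and $\frac12\log_2q\le3000/\kappa$ give $q^{-J/2}\ge\gamma^{3000/\kappa}$. So $\varrho/(32\kappa)\ge\varepsilon$, and $\gs_\varepsilon(x_k)\ge\varepsilon$. Since $D=\partial f$, we also have $\st_\varepsilon\ge\gs_\varepsilon$. This proves Theorem~\ref{thm:lower}.\qed

\section{Extensions: linear convergence and an exact exponent}\label{sec:ext}

\subsection{Linear convergence for deep networks}\label{sec:linear}

All error terms in Theorem~\ref{thm:upper} are proportional to $G^2$. For the square loss, $G^2$ is locally proportional to the loss itself, so a constant step size leaves no residual error.

\begin{corollary}\label{cor:linear}
In \eqref{eq:net}, let $\mathcal L(Z)=\frac12\norm{Z-Y}^2$, and let $\lambda>0$. There is $\gamma_0>0$, depending only on $p$, $B$ and $\lambda$, with the following property. Run full-batch backpropagation with a step size $\gamma\le\gamma_0$. If $x_0,\dots,x_k$ lie in $\cK_{B,\lambda}$ and satisfy $\sigma_{\min}(H_p)\ge\lambda$, then
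\[
f(x_k)\le2\exp(-\lambda^2\gamma k/512)\,f(x_0).
\]
\end{corollary}

\begin{proof}
Let $\varrho=\sqrt{2f}=\norm{Z_{p+1}-Y}$ and $\varrho_0=\varrho(x_0)$. We may assume $\varrho_0>0$. By Section~\ref{sec:remaining}, there is $\Lambda\ge\lambda$, depending only on $p$, $B$ and $\lambda$, such that the following holds on $\Omega$. The maps $\varrho$ and $H_p$ are $\Lambda$-Lipschitz, $\varrho\le\Lambda$, and $\norm v\le\Lambda\varrho(y)$ for $v\in D(y)$. The last block of every $v\in D(y)$ is $(Z_{p+1}-Y)H_p^\top$, so
\begin{equation}\label{eq:PL}
\norm v\ge\sigma_{\min}(H_p(y))\,\varrho(y).
\end{equation}

Consider an epoch of $K=\lfloor1/(8\Lambda^2\gamma)\rfloor$ steps. Since $|\varrho(x_{l+1})-\varrho(x_l)|\le\gamma\Lambda^2\varrho(x_l)$, the residual stays between $\varrho_0/2$ and $e^{1/8}\varrho_0$ during the epoch. Assumption~\ref{ass:run} thus holds on $\cK_{B,\lambda}\cap\{\varrho\le2\varrho_0\}$ with $G=2\Lambda\varrho_0$.

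The radius in Theorem~\ref{thm:upper} is $\delta=2\kappa\Lambda\varrho_0\gamma\tau$. If $\gamma\tau$ is small in terms of $p$, $B$ and $\lambda$, then the theorem applies, and \eqref{eq:PL} gives $\st_\delta(x_l)\ge\lambda\varrho_0/8$. So
\[
\frac{\lambda^2\varrho_0^2}{64}\le\frac{8(f(x_0)-f(x_K))}{\gamma K}+4C\Lambda^2\varrho_0^2\Big(\kappa\tau^{-\alpha}+\kappa^2L\gamma\tau+\frac\tau K\Big).
\]
Choose $\tau$ large and then $\gamma_0$ small, so that the last term is at most $\lambda^2\varrho_0^2/128$. Then
\[
f(x_K)\le(1-\lambda^2\gamma K/512)f(x_0).
\]
Apply this to each complete epoch. During the final incomplete epoch, $f$ grows by a factor of at most $e^{1/4}$. Since $\lambda^2\gamma K\le1/8$, the claim follows.
\end{proof}

\subsection{Differences of convex functions at a given angle}\label{sec:dc}

Let $\theta\in(0,\pi/2]$. We say that $f=g-h$ has \emph{angle $\theta$} if $g,h:\R^d\to\R$ are convex and there are subspaces $U,V$ such that, for all $x$,
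\[
\partial g(x)\subset U,\qquad\partial h(x)\subset V,\qquad
|\ip u{u'}|\le\cos\theta\,\norm u\norm{u'}\quad(u\in U,\ u'\in V).
\]
Piecewise smoothness is not required here. We consider the runs
\[
x_{k+1}=x_k-\gamma v_k,\qquad v_k=\mu_k-\nu_k,\qquad\mu_k\in\partial g(x_k),\quad\nu_k\in\partial h(x_k),
\]
which include those of \eqref{eq:method}. For an integer $\tau\ge2$, put $\bar v_k=\frac1\tau\sum_{l=k}^{k+\tau-1}v_l$. If $g$ and $h$ are $G$-Lipschitz, then $\gs_{2G\gamma\tau}(x_k)\le\norm{\bar v_k}$ along any run of \eqref{eq:method}.

\begin{theorem}\label{thm:dc}
\begin{enumerate}[label=(\roman*)]
\item Let $f=g-h$ have angle $\theta$, with $g$ and $h$ both $G$-Lipschitz. For $0<\alpha<2\theta/\pi$ and $2\le\tau\le K$, every run satisfies
\[
\frac1K\sum_{k=0}^{K-\tau}\norm{\bar v_k}^2\le\frac6{\cos(\pi\alpha/2)-\cos\theta}\Big(\frac{f(x_0)-f(x_K)}{\gamma K}+4G^2\tau^{-\alpha}+\frac{6G^2\tau}K\Big).
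\]
\item Let $\theta<\pi/2$. There is $c_\theta>0$ with the following property. For all $\gamma>0$ and $\tau\ge2$, there are a dimension and a function $f=g-h$ of angle $\theta$, with $g$ and $h$ polyhedral and $1$-Lipschitz, for which \eqref{eq:method} has a periodic orbit of differentiability points. On this orbit $f$ is constant and $\norm{\bar v_k}^2\ge c_\theta\,\tau^{-2\theta/\pi}$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Extend $x$ by constants, and $\mu,\nu,v$ by zero, as in Section~\ref{sec:upper}. Let $\Delta=f(x_0)-f(x_K)$. We use the convexity of $g$ backward in time and that of $h$ forward in time. For $n\ge1$ and $0\le k<K$,
\[
g(x_k)-g(x_{k-n})\le-\gamma\sum_{l=1}^n\ip{\mu_k}{v_{k-l}},\qquad
h(x_k)-h(x_{k+n})\le\gamma\sum_{l=0}^{n-1}\ip{\nu_k}{v_{k+l}} .
\]
Add these inequalities and sum over $k$. The left side becomes
\[
\sum_{l=1}^n\big(g(x_{K-l})-g(x_0)\big)+\sum_{l=0}^{n-1}\big(h(x_l)-h(x_K)\big)\ge-n\Delta-2G^2\gamma n^2 .
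\]
Put $\Gamma_l=\sum_k(\ip{\mu_k}{v_{k-l}}-\ip{\nu_k}{v_{k+l}})$. Since $|\ip{\mu_k}{v_k-v_{k-n}}|\le4G^2$, we obtain
\begin{equation}\label{eq:lags}
\sum_{l=0}^{n-1}\Gamma_l\le\frac{n\Delta}\gamma+2G^2n^2+4G^2K .
\end{equation}

Consider the multiplier
\[
m(\omega)=\big(1-(1-\tfrac1\tau)e^{-\ii\omega}\big)^{-\alpha}=\sum_{l\ge0}c_le^{-\ii l\omega}.
\]
Its argument lies in $[-\pi\alpha/2,\pi\alpha/2]$. Its coefficients decrease from $c_0=1$ to $0$, and they satisfy $\sum_lc_l=\tau^\alpha$ and $\sum_l(2l+1)c_l\le3\tau^{1+\alpha}$. Multiply \eqref{eq:lags} by $c_{n-1}-c_n$ and sum over $n\ge1$:
\begin{equation}\label{eq:ZF}
\sum_lc_l\Gamma_l\le\tau^\alpha\Delta/\gamma+6G^2\tau^{1+\alpha}+4G^2K .
\end{equation}

By Parseval's identity, the left side of \eqref{eq:ZF} is the mean over $\omega\in[-\pi,\pi]$ of $\Real(m\ip{\hat v}{\hat\mu}-\overline m\ip{\hat v}{\hat\nu})$. The angle condition bounds the operator norm of the product of the projections onto $U$ and $V$, so it also holds for their complexifications. Using $\hat v=\hat\mu-\hat\nu$, we get
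\begin{align*}
\Real\big(m\ip{\hat v}{\hat\mu}-\overline m\ip{\hat v}{\hat\nu}\big)
&\ge|m|\Big(\cos\tfrac{\pi\alpha}2\,\big(\norm{\hat\mu}^2+\norm{\hat\nu}^2\big)-2\cos\theta\,\norm{\hat\mu}\norm{\hat\nu}\Big)\\
&\ge\tfrac12\big(\cos\tfrac{\pi\alpha}2-\cos\theta\big)|m|\,\norm{\hat v}^2 .
\end{align*}

The symbol $a(\omega)$ of the map $v\mapsto\bar v$ satisfies $|a|\le1$ and $\tau|a|\,|1-e^{\ii\omega}|\le2$. Hence $\tau|a|\,|1-(1-\frac1\tau)e^{-\ii\omega}|\le3$, and so $|a|^2\le|a|^\alpha\le3\tau^{-\alpha}|m|$. A second use of Parseval's identity, with \eqref{eq:ZF}, proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\alpha=2\theta/\pi\in(0,1)$. The implied constants in this proof depend only on $\theta$. By the binomial series,
\[
(1-\xi)^{1-\alpha}=\sum_{n\ge1}p_n(1-\xi^n)\quad(|\xi|\le1),\qquad p_1=1-\alpha,\qquad0<p_n=O(n^{\alpha-2}).
\]
For $1\le n\le\tau$, put $\omega_n=\pi n/\tau$ and $a_n^2=\tau^{1-\alpha}\omega_np_n$. Then $\sum_na_n^2=O(1)$. Let $e=(1,0)$ and $e'=(\cos\theta,\sin\theta)$.

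We work in $(\mathbb C^2)^\tau$ with its real inner product. Define the $n$-th components of the orbit by
\[
\mu_k^n=a_ne^{\ii\omega_nk}e,\qquad\nu_k^n=a_ne^{\ii(\omega_nk+\theta)}e',\qquad
x_k^n=\gamma\,\frac{\mu_k^n-\nu_k^n}{1-e^{\ii\omega_n}} .
\]
These sequences have period $2\tau$, and $x_k-x_{k+1}=\gamma(\mu_k-\nu_k)$. Since $1-e^{\ii\theta}\cos\theta=-\ii e^{\ii\theta}\sin\theta$, the products $\ip{\mu_k}{x_k-x_{k+l}}$ and $\ip{\nu_k}{x_k-x_{k+l}}$ equal
\[
\gamma\sin\theta\,\Real\Big[e^{\pm\ii\theta}\sum_{n\le\tau}a_n^2\,\frac{-\ii\,(1-e^{\ii\omega_nl})}{1-e^{\ii\omega_n}}\Big],
\]
with the signs $+$ and $-$ respectively. We have $-\ii/(1-e^{\ii\omega})=1/\omega+O(1)$ on $(0,\pi]$, and $\tau^{1-\alpha}\sum_{n>\tau}p_n=O(1)$. So the two products equal
\[
\gamma\tau^{1-\alpha}\sin\theta\,\Real\big[e^{\pm\ii\theta}(1-e^{\ii\pi l/\tau})^{1-\alpha}\big]+O(\gamma).
\]
The argument of the power is at most $(1-\alpha)\pi/2=\pi/2-\theta$ in absolute value, so the real part is nonnegative. Both products are therefore at least $-C_\theta\gamma$ for some constant $C_\theta$.

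To make them positive, we append the factor $\R^{\Z_{2\tau}}\otimes\R^2$. Let $(\mathsf e_k)$ be the standard basis of $\R^{\Z_{2\tau}}$, let $t=\frac12\cos\theta$, and let $b>0$. In this factor put
\[
\mu_k^0=b(\mathsf e_k-\mathsf e_{k+1})\otimes e,\qquad
\nu_k^0=bt(\mathsf e_k-\mathsf e_{k+1})\otimes e',\qquad
x_k^0=\gamma b\,\mathsf e_k\otimes(e-te').
\]
The recursion still holds. If $l$ is not a multiple of $2\tau$, each of the two products increases by at least $\frac14\gamma b^2\cos^2\theta$. We choose $b=O(1)$ so that both become strictly positive.

Now define
\[
g(x)=\max_k\ip{\mu_k}{x-x_k},\qquad h(x)=\max_k\ip{\nu_k}{x-x_k}.
\]
At $x_k$, each maximum equals $0$ and is attained only at the index $k$ modulo $2\tau$. So $\nabla g(x_k)=\mu_k$, $\nabla h(x_k)=\nu_k$ and $f(x_k)=0$. In every factor the $\mu_k$ lie along $e$ and the $\nu_k$ lie along $e'$, so $f$ has angle $\theta$.

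The component $n=1$ of $\bar v_k=(x_k-x_{k+\tau})/(\gamma\tau)$ has norm at least $\frac2\pi a_1\sin\theta$, and $a_1^2=\pi(1-\alpha)\tau^{-\alpha}$. Finally, $\norm{\mu_k}$ and $\norm{\nu_k}$ are $O(1)$. Dividing $\mu$, $\nu$ and $x$ by one constant depending on $\theta$ makes $g$ and $h$ $1$-Lipschitz.
\end{proof}

\section{Remaining proofs}\label{sec:remaining}

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
Take $\Omega=\{x:\max_l\norm{W_l}_{\rm op}<2B\}$, which is open and convex. On $\Omega$ we have $\norm{H_l}\le\norm{Z_l}\le(2B)^lB$. For two points of $\Omega$,
\[
\norm{Z_l-Z_l'}\le\norm{W_l-W_l'}\,\norm{H_{l-1}}+2B\norm{H_{l-1}-H_{l-1}'} .
\]
By induction, the map $x\mapsto(Z_1,\dots,Z_{p+1})$ is $\Lambda$-Lipschitz on $\Omega$, where $\Lambda$ depends only on $p$ and $B$. Put $z=(Z_1,\dots,Z_p)/\Lambda$.

\paragraph{The pieces.}
Let $\mathcal S$ be the set of all sign patterns. Define $f_s$ by replacing each ReLU with entrywise multiplication by the mask $(1+s)/2$. By induction on the layers, $f=f_s$ on $\cP_s$.

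The output of the masked network is multilinear in $(W_1,\dots,W_{p+1})$, and its norm is at most $B\prod_l\norm{W_l}_{\rm op}$. Its value and its first two derivatives are therefore bounded on $\Omega$ in terms of $p$ and $B$. The chain rule gives such bounds for $\nabla f_s$ and for its Lipschitz constant. It also bounds $\norm{\nabla f_s}$ on $\cP_s$ by such a constant times $\norm{\nabla\mathcal L(Z_{p+1})}$. This proves Assumption~\ref{ass:main}\ref{ass:pieces} and the Lipschitz bound on $f$.

At a fixed $x$, the output of backpropagation is affine in each derivative assigned to a vanishing pre-activation. When all these derivatives lie in $\{0,1\}$, the output is $\nabla f_s(x)$ for a cell containing $x$. In general it is a convex combination of such gradients, so it belongs to $D(x)$.

\paragraph{The error bound in case (a).}
Fix $x$ and $I$. Let $w$ be a row of $W_1$, and let $I_w$ be the set of data indices that $I$ selects in this row. The conditions
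\[
(w'H_0)_n=0\quad(n\in I_w),\qquad\sign((wH_0)_n)\,(w'H_0)_n\ge0\quad(n\notin I_w)
\]
define a polyhedral cone, and $w$ can violate only the equalities. There are finitely many systems of this form, and they depend only on $H_0$. By Hoffman's bound \cite{Hof52}, the cone contains a point $w'$ with $\norm{w'-w}\le\mathsf h\norm{(wH_0)_{I_w}}$, where $\mathsf h$ depends only on $H_0$. Summing squares over the rows gives Assumption~\ref{ass:main}\ref{ass:angle} with $\kappa=\max(1,\mathsf h\Lambda)$. Any $r<B/\kappa$ keeps the new point in $\Omega$.

\paragraph{The error bound in case (b).}
Fix $x\in\cK_{B,\lambda}$ and $I$, and let $\eta=\Lambda\norm{z_I(x)}$. For $l\le p$, let $Z_l'$ be $Z_l$ with the entries in $I$ set to zero. Put $H_l'=\max(Z_l',0)$ and $H_0'=H_0$. Then
\[
\sum_l\norm{H_l'-H_l}^2\le\sum_l\norm{Z_l'-Z_l}^2=\eta^2 .
\]
If $\eta\le\lambda/2$, then each $H'_{l-1}$ with $l\le p$ has a left inverse $(H_{l-1}')^\dagger$ of operator norm at most $2/\lambda$. Define
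\[
W_l'=W_l+(Z_l'-W_lH_{l-1}')(H_{l-1}')^\dagger\quad(l\le p),\qquad W_{p+1}'=W_{p+1}.
\]
Then $W_l'H_{l-1}'=Z_l'$, so the network $y=(W_l')$ has exactly the pre-activations $Z_l'$. Moreover,
\[
\norm{Z_l'-W_lH_{l-1}'}\le\norm{Z_l'-Z_l}+B\norm{H_{l-1}'-H_{l-1}},
\]
which gives $\norm{y-x}\le2(1+B)\eta/\lambda$. Assumption~\ref{ass:main}\ref{ass:angle} thus holds with $\kappa=\max(1,2(1+B)\Lambda/\lambda)$ and any $r<\min(\lambda/(2\Lambda),B/\kappa)$.
\end{proof}

\end{document}
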